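\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Lower Bounds for the First Passage Time Density of the
Ornstein-Uhlenbeck Process with Integrable Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the first passage time of the process
$dX=(-\beta X+h(t))\,dt+\sigma\,dW$ from $x_0$ to a fixed threshold
$\theta<x_0$ has a density $\rho$ whenever $h$ is locally integrable. We find
the best possible lower bound for the integral of the hazard rate over a set of
times, in terms of the measure of the set and the displacement caused by the
positive part of $h$. For periodic integrable forcing we deduce an integral
test. Given a nondecreasing $\psi>0$, the bound $\rho(t)\ge e^{-\psi(t)}$ holds
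outside a set of finite measure, for every such forcing, if and only if
$\int^\infty dt/\psi(t)<\infty$. In this sense the doubly exponential bound
that Thomas proved without forcing can be replaced by $\exp[-t\log^2t]$, but
not by any exponential. We apply the results to the firing phases of
periodically forced leaky integrate-and-fire model neurons.
\end{abstract}

\section{Introduction}

In the noisy leaky integrate-and-fire (LIF) model of a nerve cell, the interval
between two spikes is the first passage time (FPT) of an Ornstein-Uhlenbeck (OU)
process to a threshold. With an injected current $h$ the model reads
\begin{equation}\label{eq:sde}
dX=(-\beta X+h(t))\,dt+\sigma\,dW,\qquad X(0)=x_0>\theta,
\end{equation}
where $\beta,\sigma>0$, and the spike occurs at
$\tau=\inf\{t:X(t)\le\theta\}$. We write $S(t)=\Pr(\tau>t)$ for the survival
function, $\rho$ for the FPT density and $r=\rho/S$ for the hazard rate. The
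positive part $h_+$ of the current delays the spike and the negative part $h_-$
hastens it. The suprathreshold case is $\theta>0$, but we allow any real
$\theta$.

For $h=0$ and $\theta>0$, Thomas \cite{Thomas} proved that
$\rho(t)>k\exp[-pe^{6\beta t}]$ at large times. With a view to neural
synchronization he asked for an extension to periodic forcing or to an
oscillating threshold. Without forcing the true tail is known to be exponential
\cite{APP,RS}, and pointwise bounds are available for Lipschitz boundaries
\cite{DB}, which correspond to bounded $h$.

The purpose of this article is to determine what remains true when $h$ is only
locally integrable. This is the largest class of functions for which
(\ref{eq:sde}) makes sense, and it calls for estimates that depend on the charge
carried by a current pulse and not on its height. There are two obstacles. If
$h$ is not square integrable, the forced and unforced path laws are mutually
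singular, so Girsanov's theorem does not even supply a density. Moreover, a
brief pulse can make the density as small as we please at a prescribed time. We
therefore ask \emph{for how long} the density can be kept small. This question
has an exact answer.

Let $U$ denote the unforced process and $\tau_a$ its first passage time to the
level $a$. A subscript on $\Pr$ indicates its starting point or starting
density. Let $\alpha$ be the quasi-stationary density on $(\theta,\infty)$, that
is, the limit as $t\to\infty$ of the density of $U(t)$ given $\tau_\theta>t$,
from a fixed starting point. For $Q,\ell\ge0$ put
\begin{equation}\label{eq:Lambda}
\Lambda_Q(\ell)=-\log\Pr\nolimits_\alpha(\tau_{\theta-Q}>\ell).
\end{equation}
This is the hazard accumulated in time $\ell$ after a long-standing threshold is
suddenly withdrawn by a distance $Q$. We measure the displacement caused by the
initial condition and by $h_+$ through
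\begin{equation}\label{eq:y}
y(t)=(x_0-\theta)e^{-\beta t}+\int_0^te^{-\beta(t-s)}h_+(s)\,ds.
\end{equation}
Lebesgue measure is denoted by $|E|$.

\begin{thm}[Sharp Lower Bound Theorem]\label{thm:main}
Let $h$ be locally integrable on $[0,\infty)$. Then $\tau$ has a density $\rho$
on $(0,\infty)$. If $0<u<w$ and
\begin{equation}\label{eq:Q}
y(u)+\int_u^w(\dot y)_+\,dt\le Q,
\end{equation}
then every Borel set $E\subset[u,w]$ satisfies
\begin{equation}\label{eq:main}
\int_E r(t)\,dt\ \ge\ \Lambda_Q(|E|).
\end{equation}
For all $Q,\ell>0$, the number $\Lambda_Q(\ell)$ is the infimum of the left side
over all $h,u,w$ satisfying (\ref{eq:Q}) and all $E\subset[u,w]$ with
$|E|=\ell$.
\end{thm}

Condition (\ref{eq:Q}) holds with $Q=y(u)+\int_u^wh_+\,dt$, and it places no
restriction on $h_-$. The infimum is approached in the tail, as $u\to\infty$,
when $y$ makes a single step and $E$ is the interval that follows it.

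\begin{rem}\label{rem:const}
In terms of the parabolic cylinder function $D_\nu$, the density $\alpha$ is
proportional to $e^{-\beta x^2/2\sigma^2}D_{\lambda/\beta}(x\sqrt{2\beta}/\sigma)$
for $x>\theta$, where $\lambda$ is the least positive number for which this
expression vanishes at $x=\theta$. For fixed $Q>0$, as $\ell\to0$,
\begin{equation}\label{eq:asym}
\Lambda_Q(\ell)\sim
\frac{4\lambda\sigma^3}{\sqrt{2\pi}\,Q^3}\,
e^{\beta Q(2\theta-Q)/2\sigma^2}\;
\ell^{5/2}\exp\left[-\frac{Q^2}{2\sigma^2\ell}\right].
\end{equation}
Consequently, uniformly over all $h,u,w$ satisfying (\ref{eq:Q}),
\begin{equation}\label{eq:level}
\left|\{t\in[u,w]:r(t)<e^{-\zeta}\}\right|
\le(1+o(1))\frac{Q^2}{2\sigma^2\zeta}\qquad\mbox{as }\zeta\to\infty.
\end{equation}
\end{rem}

For periodic integrable currents we can now say exactly how far the doubly
exponential bound can be improved.

\begin{thm}[Integral Test]\label{thm:test}
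Let $T>0$, let $\psi$ be positive and nondecreasing on $[0,\infty)$, and put
$B=\{t>0:\rho(t)<e^{-\psi(t)}\}$.
\begin{enumerate}
\item[(i)] If $\int^\infty dt/\psi<\infty$, then $|B|<\infty$ for every locally
integrable $T$-periodic $h$.
\item[(ii)] If $\int^\infty dt/\psi=\infty$, there is a $T$-periodic $h$ of zero
mean, with $\int_0^T|h|\,dt$ arbitrarily small, for which $|B|=\infty$ and the
essential infimum of $\rho$ over every period is zero.
\end{enumerate}
\end{thm}

Thus $\exp[-t\log^2t]$ is a lower bound outside a set of finite measure, while
$\exp[-t\log t]$ need not be. The exceptional set cannot be dispensed with, even
for a doubly exponential bound.

The existence of the density comes from a stability estimate that holds for
every continuous threshold. Let $v(t)=\sigma^2(1-e^{-2\beta t})/2\beta$ be the
variance of $X(t)$, and let $\mu_h$ be the law of $\tau$ restricted to
$(0,\infty)$.

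\begin{thm}[Stability Theorem]\label{thm:stab}
Replace $\theta$ by any continuous function $\theta(t)$ with $\theta(0)<x_0$.
For locally integrable $h,\tilde h$ and Borel $E\subset(0,t]$,
\begin{equation}\label{eq:stab}
|\mu_h(E)-\mu_{\tilde h}(E)|\le
\int_0^t\frac{|h(s)-\tilde h(s)|}{\sqrt{2\pi v(s)}}\,ds.
\end{equation}
The measures $\mu_h$ and $\mu_{\tilde h}$ have the same null sets. Even for
constant $\theta$, (\ref{eq:stab}) fails if $(2\pi v)^{-1/2}$ is replaced by a
continuous weight that is smaller at some positive time.
\end{thm}

The proofs observe the process on a time grid, where the density of the
surviving paths evolves by Gaussian convolution and truncation. These operations
preserve log-concavity \cite{Prekopa} and the likelihood ratio order
\cite{Karlin}. Klump and Kolb \cite{KK} used stochastic orderings of such a
scheme for the inverse FPT problem. The additional idea behind
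Theorem~\ref{thm:main} is a comparison process whose clock runs only during $E$.

In Section~\ref{sec:discrete} we set up the discrete approximation and prove
Theorem~\ref{thm:stab}. In Section~\ref{sec:lower} we prove
Theorem~\ref{thm:main}, Remark~\ref{rem:const} and Theorem~\ref{thm:test}. In
Section~\ref{sec:discuss} we compare the results with earlier work and apply
them to the firing phases of the LIF neuron.

\section{Bounding the FPT distribution in discrete time}\label{sec:discrete}

\subsection{Coordinate Transformation}

The solution of (\ref{eq:sde}) is $X=U+H$, where $U(0)=x_0$ and
\[
H(t)=\int_0^te^{-\beta(t-s)}h(s)\,ds.
\]
Hence $\tau$ is the first passage time of $U$ to the moving boundary
$b=\theta-H$. Every locally absolutely continuous $H$ with $H(0)=0$ arises in
this way, from $h=\dot H+\beta H$. Integrable currents and absolutely continuous
thresholds are therefore two forms of one problem. We shall also use the
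representation
\begin{equation}\label{eq:doob}
U(t)=e^{-\beta t}\left(U(0)+\sigma M(t)\right),
\end{equation}
in which $M$ is a Brownian motion run on the clock $(e^{2\beta t}-1)/2\beta$.

An OU bridge has positive probability of staying above any continuous curve that
lies below its two end points. So for continuous $b$ with $b(0)<x_0$, the
density of $U(t)$ on the event $\{\tau>t\}$ is positive on $(b(t),\infty)$. We
call it the surviving density. In particular $S(t)>0$.

We need the standard spectral facts for a constant level $a$; see
\cite{APP,Linetsky}. The OU semigroup killed at $a$ is self-adjoint and compact
on $L^2((a,\infty),e^{-\beta x^2/\sigma^2}dx)$, with a simple principal
eigenvalue $e^{-\lambda_at}$. The associated probability density $\alpha_a$ is
smooth on $[a,\infty)$, positive on $(a,\infty)$, zero elsewhere, and satisfies
\begin{equation}\label{eq:qsd}
\Pr\nolimits_{\alpha_a}(U(t)\in dx,\ \tau_a>t)=e^{-\lambda_at}\alpha_a(x)\,dx,
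\qquad \alpha_a'(a+)=2\lambda_a/\sigma^2.
\end{equation}
For a starting density $f$ on $(a,\infty)$ with
$\int f^2e^{\beta x^2/\sigma^2}dx<\infty$, the surviving density multiplied by
$e^{\lambda_at}$ converges in $L^1$ to a positive multiple of $\alpha_a$. Since
$v<\sigma^2/2\beta$, the surviving density from a point satisfies this
integrability condition at every positive time. The convergence therefore holds
for any continuous boundary that is eventually equal to $a$. We have
$\alpha=\alpha_\theta$ and $\lambda=\lambda_\theta$, with the classical formulas
quoted in Remark~\ref{rem:const}.

\subsection{Discrete Time Approximation}

\begin{lem}\label{lem:grid}
Let $b$ be continuous and let $U(0)>b(0)$ almost surely. Let
$\Gamma_1\subset\Gamma_2\subset\cdots$ be finite subsets of $[0,t]$ with dense
union. Then the events $\{U>b\mbox{ on }\Gamma_n\}$ decrease, up to a null set,
to $\{U>b\mbox{ on }[0,t]\}$.
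\end{lem}
\begin{proof}
The limit event contains the last event. It also implies that $U(s)+\eps s>b(s)$
on $[0,t]$ for every $\eps>0$. By Girsanov's theorem the law of the path
$U(s)+\eps s$ tends to that of $U$ in total variation as $\eps\to0$. The two
events thus have equal probability.
\end{proof}

In what follows $f$ and $g$ are nonnegative functions on $\mathbb R$ with finite
positive integrals $\|f\|$ and $\|g\|$. The likelihood ratio order is defined by
\[
f\preceq g\quad\mbox{if}\quad f(x')g(x)\le f(x)g(x')\ \mbox{ for all }x<x'.
\]
Given a time step $\delta$, put $\kappa=e^{-\beta\delta}$ and let $\gamma$ be the
centered normal density of variance $v(\delta)$. Define free evolution,
truncation and translation by
\[
Gf(x)=\int\gamma(x-\kappa\xi)f(\xi)\,d\xi,\qquad
\chi_cf=f\,1_{(c,\infty)},\qquad R_df(x)=f(x+d).
\]
We write $G_\delta$ when the step must be shown. Note that
\begin{equation}\label{eq:commute}
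GR_d=R_{\kappa d}G,\qquad R_d\chi_{c+d}=\chi_cR_d.
\end{equation}
All three operators preserve log-concavity. For $G$ this is Pr\'ekopa's theorem
that marginals of log-concave functions are log-concave \cite{Prekopa}. The
truncations we use never give the zero function. The next lemma collects
classical facts \cite{Karlin}.

\begin{lem}\label{lem:order}
\begin{enumerate}
\item[(a)] The relation $\preceq$ is transitive, and is preserved by $G$,
$\chi_c$ and $R_d$.
\item[(b)] If $-\infty\le c\le c'$, then $\chi_cf\preceq\chi_{c'}f$.
\item[(c)] If $f\preceq g$, then $\|\chi_cf\|/\|f\|\le\|\chi_cg\|/\|g\|$.
\item[(d)] If $f$ is log-concave and $d\le d'$, then $R_{d'}f\preceq R_df$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $f\preceq g\preceq k$ and $x<x'$. We may assume $f(x')k(x)>0$. Choose
$\xi$ with $g(\xi)>0$. If $\xi<x'$, the first relation gives $g(x')>0$, and then
the second gives $g(x)>0$. If $\xi>x$, the second gives $g(x)>0$, and then the
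first gives $g(x')>0$. Multiplying the two inequalities at $x,x'$ and dividing
by $g(x)g(x')$ proves transitivity.

Preservation by $\chi_c$ and $R_d$ is immediate. For $x<x'$, the difference
$Gf(x)Gg(x')-Gf(x')Gg(x)$ is the integral over $\xi<\xi'$ of
\[
\left[f(\xi)g(\xi')-f(\xi')g(\xi)\right]
\left[\gamma(x-\kappa\xi)\gamma(x'-\kappa\xi')
-\gamma(x-\kappa\xi')\gamma(x'-\kappa\xi)\right],
\]
and both factors are nonnegative when $f\preceq g$. This proves (a). Part (b)
follows from the definition. For (c), integrate the defining inequality over
$x\le c<x'$. Part (d) is the inequality $f(x'+d')f(x+d)\le f(x+d')f(x'+d)$,
which holds because $\log f$ is concave.
\end{proof}

\begin{lem}\label{lem:step}
Let $f$ be log-concave, $R_df\preceq g$ and $d'\ge\kappa d$. For any $c$, put
$\hat f=\chi_{c+d'}Gf$ and $\hat g=\chi_cGg$. Then
\[
R_{d'}\hat f\preceq\hat g,\qquad \|\hat f\|/\|f\|\le\|\hat g\|/\|g\|.
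\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:order} and (\ref{eq:commute}),
$R_{d'}Gf\preceq R_{\kappa d}Gf=GR_df\preceq Gg$. Apply $\chi_c$ for the first
assertion. For the second, use Lemma~\ref{lem:order}(c) and the fact that $G$
and $R_{d'}$ preserve integrals.
\end{proof}

\begin{lem}\label{lem:alpha}
For every $\delta>0$ and $c\le\theta$ we have $\chi_cG_\delta\alpha\preceq\alpha$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:order}(b) it suffices to take $c=\theta$. Let
$F_m=(\chi_\theta G_{\delta/m})^m\alpha$. Repeated use of
Lemma~\ref{lem:order}(a,b) gives $G_\delta\alpha\preceq F_m$, and hence
$\chi_\theta G_\delta\alpha\preceq F_m$. Along $m=2^n$ the functions $F_m$
decrease. By Lemma~\ref{lem:grid} and (\ref{eq:qsd}) their limit is
$e^{-\lambda\delta}\alpha$ almost everywhere. The required inequality therefore
holds for almost all pairs $x<x'$. It holds for all pairs because both functions
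are continuous on $(\theta,\infty)$ and zero elsewhere.
\end{proof}

\subsection{Existence and stability of the density}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Put $\delta=2^{-n}t$ and $t_j=j\delta$. On this grid
\[
X(t_j)=\kappa X(t_{j-1})+q_j+\xi_j,\qquad
q_j=\int_{t_{j-1}}^{t_j}e^{-\beta(t_j-s)}h(s)\,ds,
\]
where the $\xi_j$ are independent with density $\gamma$. Let $\tau^{(n)}$ be the
first grid time at which $X\le\theta$. Define $\tilde q_j$ from $\tilde h$ in
the same way, and replace the $q_j$ by the $\tilde q_j$ one at a time.

Consider the replacement at index $j$. It does not affect passage before $t_j$.
Let $F$ be the density of $\kappa X(t_{j-1})+\xi_j$ on the event
$\{\tau^{(n)}\ge t_j\}$. It is obtained from a Gaussian by our three operators,
so it is log-concave and in particular unimodal. It is also bounded by a normal
density of variance $v(t_j)$. Its total variation is therefore
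$2\max F\le2(2\pi v(t_j))^{-1/2}$. By the Markov property, the replacement
changes $\Pr(\tau^{(n)}\in E)$ by at most
\[
\frac12\int|F(x-q_j)-F(x-\tilde q_j)|\,dx
\le\frac{|q_j-\tilde q_j|}{\sqrt{2\pi v(t_j)}}
\le\int_{t_{j-1}}^{t_j}\frac{|h-\tilde h|}{\sqrt{2\pi v}}\,ds.
\]
Sum over $j$ and let $n\to\infty$. Lemma~\ref{lem:grid} gives (\ref{eq:stab})
for finite unions of half-open grid intervals, and the monotone class theorem
extends it to Borel sets.

Next suppose that $\mu_{\tilde h}(E)=0$. To prove $\mu_h(E)=0$ we may assume
$E\subset(\eps,t]$ with $\eps>0$. Let $h_m=h$ on $[0,\eps]$, and let
\[
h_m=\tilde h+(h-\tilde h)1_{\{|h-\tilde h|\le m\}}\quad\mbox{on }(\eps,\infty).
\]
The surviving density at time $\eps$ is positive. So for almost every
$x>\theta(\eps)$, the process started from $x$ at time $\eps$ and driven by
$\tilde h$ has probability zero of a first passage in $E$. By Girsanov's theorem
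the same is true for $h_m$, since $h_m-\tilde h$ is bounded after time $\eps$.
Hence $\mu_{h_m}(E)=0$. By (\ref{eq:stab}) and dominated convergence,
$\mu_{h_m}(E)\to\mu_h(E)$. The roles of $h$ and $\tilde h$ are symmetric, so the
null sets agree.

Finally, let $\theta$ be constant and fix $t_*,q>0$. Choose $h$ so that
$b=\theta-H$ falls linearly to $-1/\eps$ at time $\eps$, stays there until
$t_*+\eps$, and rises linearly to $x_*=x_0e^{-\beta t_*}$ at time $t_*+2\eps$.
Let $\tilde h=h+(q/\eps)1_{[t_*,t_*+\eps]}$. This lowers the boundary, by
$q+o(1)$ during its final rise. For $E=(0,t_*+2\eps]$, as $\eps\to0$,
\[
\mu_h(E)-\mu_{\tilde h}(E)\to\Pr(x_*-q<U(t_*)\le x_*).
\]
The limit is asymptotic to $q/\sqrt{2\pi v(t_*)}$ as $q\to0$. For a continuous
weight, the right side of (\ref{eq:stab}) tends to $q$ times its value at $t_*$.
That value must therefore be at least $(2\pi v(t_*))^{-1/2}$.
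\end{proof}

\begin{cor}\label{cor:density}
For constant $\theta$ and locally integrable $h$, the FPT has a density on
$(0,\infty)$, and this density is positive almost everywhere.
\end{cor}
\begin{proof}
By Girsanov's theorem, $\mu_0$ has the same null sets as the FPT law of Brownian
motion to a fixed level, namely the Lebesgue null sets. Apply
Theorem~\ref{thm:stab} with $\tilde h=0$.
\end{proof}

\section{Sharp lower bounds for $\rho$}\label{sec:lower}

\subsection{Comparison with a single step}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The density exists by Corollary~\ref{cor:density}. In this proof we start $U$ at
$\theta$, so that
\[
X=U+y-z,\qquad z(t)=\int_0^te^{-\beta(t-s)}h_-(s)\,ds.
\]
Then $\tau$ is the first passage time of $U$ to $b=\theta-y+z$, and $b(0)<U(0)$.
Split the boundary as $b=c+d$. On $[0,u]$ take $c=\theta-y$ and $d=z$. On
$[u,w]$ take
\[
c(t)=\theta-y(u)-\int_u^t(\dot y)_+\,ds,\qquad
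d(t)=z(t)+\int_u^t(\dot y)_-\,ds.
\]
We have $c\le\theta$ throughout. On $[u,w]$ the function $c$ is nonincreasing
and at least $\theta-Q$. Also $d(0)=0$ and $e^{\beta t}d(t)$ is nondecreasing,
so the values of $d$ at the two ends of any time step satisfy the hypothesis
$d'\ge\kappa d$ of Lemma~\ref{lem:step}.

Divide each of $[0,u]$ and $[u,w]$ into $2^n$ equal steps. For a grid time
$t>0$, let $f^t$ be the density of $U(t)$ on the event that $U>b$ at all grid
times up to and including $t$. Every $f^t$ is log-concave.

\emph{Before time $u$.} We claim that
\begin{equation}\label{eq:before}
R_{d(t)}f^t\preceq\alpha\qquad\mbox{for grid times }0<t\le u.
\end{equation}
Let $t$ be the first positive grid time, and let
$\gamma_x=\gamma(\cdot-\kappa x)$. By Lemma~\ref{lem:order}(d),
$R_{d(t)}\gamma_\theta\preceq\gamma_x$ for every $x\ge\theta$. Integrating
against $\alpha(x)$ gives $R_{d(t)}\gamma_\theta\preceq G\alpha$. Now apply
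$\chi_{c(t)}$ and Lemma~\ref{lem:alpha} to obtain (\ref{eq:before}) at this
time. Lemmas~\ref{lem:step} and~\ref{lem:alpha} carry it from each grid time to
the next.

\emph{After time $u$.} Write $\delta=2^{-n}(w-u)$ and $t_j=u+j\delta$, and let
$f_j,c_j,d_j$ be the values of $f^t,c,d$ at $t_j$. Suppose first that $E$ is a
fixed finite union of grid intervals, with $|E|=\ell$. For all large $n$ it is
the union of the intervals $(t_j,t_{j+1}]$ over a set $J$ of $\ell/\delta$
indices. Define the comparison sequence by
\[
g_0=\alpha,\qquad
g_{j+1}=\begin{cases}\chi_{c_{j+1}}Gg_j,&j\in J,\\ g_j,&j\notin J.\end{cases}
\]
We prove by induction that
\begin{equation}\label{eq:induct}
R_{d_j}f_j\preceq g_j\qquad\mbox{and}\qquad\chi_{c_j}Gg_j\preceq g_j.
\end{equation}
For $j=0$ these are (\ref{eq:before}) and Lemma~\ref{lem:alpha}. Assume them for
$j$. By Lemma~\ref{lem:step}, and because $c_{j+1}\le c_j$,
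\begin{equation}\label{eq:chain}
R_{d_{j+1}}f_{j+1}\preceq\chi_{c_{j+1}}Gg_j\preceq\chi_{c_j}Gg_j\preceq g_j.
\end{equation}
If $j\notin J$, this chain contains both assertions for $j+1$. If $j\in J$, it
contains the first assertion and shows that $g_{j+1}\preceq g_j$. Applying
$\chi_{c_{j+1}}G$ to the last relation gives the second assertion. This proves
(\ref{eq:induct}).

For $j\in J$, Lemma~\ref{lem:step} also gives
$\|f_{j+1}\|/\|f_j\|\le\|g_{j+1}\|/\|g_j\|$. The sequence $g_j$ does not change
at the other indices. It undergoes $\ell/\delta$ steps in all, each with
truncation at a level at least $\theta-Q$. Therefore
\[
\prod_{j\in J}\frac{\|f_{j+1}\|}{\|f_j\|}\le\|g_{2^n}\|
\le\Pr\nolimits_\alpha\left(U(k\delta)>\theta-Q
\mbox{ for }1\le k\le\ell/\delta\right).
\]
The product telescopes over each component $(a,a']$ of $E$. By
Lemma~\ref{lem:grid}, the factor from that component tends to
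$S(a')/S(a)=\exp[-\int_a^{a'}r\,dt]$ as $n\to\infty$, while the right side tends
to $\exp[-\Lambda_Q(\ell)]$. This proves (\ref{eq:main}) for finite unions of
grid intervals. Any Borel subset of $[u,w]$ can be approximated in measure by
such unions. Since $r$ is integrable on $[u,w]$ and $\Lambda_Q$ is continuous,
(\ref{eq:main}) holds in general.

\emph{Sharpness.} Fix $Q,\ell>0$. Take $h=0$ on $[0,u]$, with $u$ so large that
$y(u)<Q$. Let $y$ rise linearly to $Q$ on $[u,u+\eps]$ and then remain constant.
This $y$ is produced by $h=\dot y+\beta y\ge0$, and (\ref{eq:Q}) holds with
$w=u+\ell$. Let $E=[u,w]$, and let $\nu_u$ be the density of $X(u)$ given
$\tau>u$. Since $X-y$ is an unforced process,
\[
\exp\left[-\int_Er\,dt\right]=\frac{S(u+\ell)}{S(u)}
\longrightarrow\int\nu_u(x)\Pr\nolimits_{x-y(u)}(\tau_{\theta-Q}>\ell)\,dx
\]
as $\eps\to0$. As $u\to\infty$ we have $y(u)\to0$ and $\nu_u\to\alpha$ in $L^1$,
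so the last integral tends to $\exp[-\Lambda_Q(\ell)]$. This completes the proof
of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Explicit form of the bound}

\begin{proof}[Proof of (\ref{eq:asym}) and (\ref{eq:level})]
Put $c=\theta-Q$ and $s=\sigma\sqrt\ell$, and let $\Phi$ be the standard normal
distribution function. As $\ell\to0$ we have
$\Lambda_Q(\ell)\sim\Pr_\alpha(\tau_c\le\ell)$. On $\{\tau_c\le\ell\}$, the
Girsanov density of the stopped OU path from $x$, relative to the stopped path
of $x+\sigma W$, is
\[
m(x)\exp\left[\frac{\beta\tau_c}2
-\frac{\beta^2}{2\sigma^2}\int_0^{\tau_c}U^2\,dt\right],
\qquad m(x)=e^{\beta(x^2-c^2)/2\sigma^2}.
\]
The Brownian path reaches $c$ by time $\ell$ with probability $2\Phi((c-x)/s)$.
It does so after visiting $\theta+1$ with probability at most $2\Phi(-(Q+1)/s)$.
On the remaining paths the exponential factor is $1+O(\ell)$, and it never
exceeds $e^{\beta\ell/2}$.

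Fix $0<\eps<1$. By monotonicity in the starting point, the points
$x>\theta+\eps$ contribute at most $\Pr_{\theta+\eps}(\tau_c\le\ell)$. Hence
\[
\Pr\nolimits_\alpha(\tau_c\le\ell)=(1+O(\ell))
\int_0^\eps(\alpha m)(\theta+\xi)\,2\Phi\left(-\frac{Q+\xi}s\right)d\xi
+O\left(e^{-(Q+\eps)^2/2s^2}\right).
\]
By (\ref{eq:qsd}), $(\alpha m)(\theta+\xi)\sim2\lambda m(\theta)\xi/\sigma^2$ as
$\xi\to0$. Also, as $s\to0$,
\[
\int_0^\infty2\xi\,\Phi\left(-\frac{Q+\xi}s\right)d\xi
=\int_0^\infty\xi^2\,\frac{e^{-(Q+\xi)^2/2s^2}}{\sqrt{2\pi}\,s}\,d\xi
\sim\frac{2s^5}{\sqrt{2\pi}\,Q^3}\,e^{-Q^2/2s^2},
\]
and the range $\xi>\eps$ is negligible here too. Letting $\ell\to0$ and then
$\eps\to0$ gives (\ref{eq:asym}).

For (\ref{eq:level}), fix $\eta>0$ and put
$\ell=(1+\eta)Q^2/(2\sigma^2\zeta)$. If the set in (\ref{eq:level}) had a subset
of measure $\ell$, Theorem~\ref{thm:main} would give
$\Lambda_Q(\ell)\le\ell e^{-\zeta}$. By (\ref{eq:asym}) the left side is of order
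$\ell^{5/2}e^{-\zeta/(1+\eta)}$. So this is impossible for all $\zeta$ beyond a
value that does not depend on $h,u,w$.
\end{proof}

\subsection{Periodic forcing}

\begin{proof}[Proof of Theorem \ref{thm:test}(i)]
For periodic integrable $h$, the functions $H$ and $y$ are bounded. Hence a
single $Q$ satisfies (\ref{eq:Q}) on all the periods $I_n=[nT,(n+1)T]$, $n\ge1$.
The boundary $\theta-H$ lies below a continuous boundary that starts below $x_0$
and is eventually constant. It follows that $S(t)\ge ke^{-pt}$ for some $k,p>0$.

Since $\psi$ is nondecreasing and $1/\psi$ is integrable, $\psi(t)/t\to\infty$.
For large $n$ and $t\in B\cap I_n$ we therefore have
\[
r(t)<k^{-1}e^{p(n+1)T-\psi(nT)}\le e^{-\psi(nT)/2}.
\]
By (\ref{eq:level}), $|B\cap I_n|\le2Q^2/(\sigma^2\psi(nT))$ for large $n$. These
bounds have a finite sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(ii)]
We construct a boundary that retreats almost discontinuously at the start of
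each period. For $n\ge1$ put
\[
\psi_n=\psi((n+1)T),\qquad
\eps_n=\Big(\sum_{k=1}^n1/\psi_k\Big)^{-1},\qquad s_n=\eps_n/\psi_n.
\]
Then $\eps_n$ and $s_n$ decrease to zero, and $\sum s_n=\infty$ by the
Abel--Dini theorem. Define $q(s)\ge0$ by
\[
q(s)^4=\sup_n\min(\eps_n,\psi_ns).
\]
The function $q$ is nondecreasing and tends to $q(0)=0$ as $s\to0$, while
$q(s)^4/s$ is nonincreasing. So $q$ is locally Lipschitz for $s>0$ and, being
monotone and continuous at $0$, absolutely continuous up to $0$. Moreover
$q(s)^4\ge\psi_1s$ for small $s$, and $q(s_n)^4\ge\eps_n$.

Fix $0<s_0<T/4$. Let $H=q$ on $[0,s_0]$, and continue $H$ linearly on $[s_0,T/2]$
and on $[T/2,T]$, with $H(T)=0$ and $H(T/2)$ chosen so that $\int_0^TH\,dt=0$.
Extend $H$ periodically. Then $h=\dot H+\beta H$ is periodic with zero mean, and
$\int_0^T|h|\,dt=O(q(s_0))$ can be made arbitrarily small.

We next bound the probability of passage early in a period. Let $x\ge\theta$,
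let $l$ be so small that $(e^{2\beta l}-1)/2\beta\le2l$, and let
$a>2|\theta|(e^{\beta l}-1)$. By (\ref{eq:doob}), passage from $x$ to $\theta-a$
by time $l$ requires $\sigma M$ to reach $-a/2$. Thus
\begin{equation}\label{eq:gauss}
\Pr\nolimits_x(\tau_{\theta-a}\le l)\le\exp\left[-a^2/(16\sigma^2l)\right].
\end{equation}
On $\{\tau>nT\}$ we have $U(nT)>\theta$. For $l\le s_0$, a passage during
$(nT+l/2,nT+l]$ then requires $U$ to reach $\theta-q(l/2)$. For all sufficiently
small $s$, we may apply (\ref{eq:gauss}) with $l=2^{-j}s$ and $a=q(l/2)$ for
every $j\ge0$. Put
\[
\zeta(s)=\frac{q(s)^2}{32\sigma^2s},
\]
which grows at least like $s^{-1/2}$ as $s\to0$. Since
$a^2\ge2^{-(j+1)/2}q(s)^2$, we obtain
\begin{equation}\label{eq:early}
\Pr(nT<\tau\le nT+s)\le\sum_{j\ge0}e^{-2^{j/2}\zeta(s)}
\le\frac s2\,e^{-\zeta(s)/2}
\end{equation}
for all small $s$, uniformly in $n\ge0$.

By Markov's inequality, $\rho\le e^{-\zeta(s)/2}$ on at least half of
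$[nT,nT+s]$. Letting $s\to0$ shows that the essential infimum of $\rho$ over each
period is zero. Now take $s=s_n$. For large $n$,
\[
\frac{\zeta(s_n)}2\ge\frac{\psi_n}{64\sigma^2\sqrt{\eps_n}}>\psi_n,
\]
so $|B\cap I_n|\ge s_n/2$. Summing over $n$ gives $|B|=\infty$.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Relation to other FPT density results}

For a constant boundary, the eigenfunction expansion
\cite{APP,Linetsky,RS} shows that $\rho(t)$ is asymptotic to a multiple of
$e^{-\lambda t}$. This already improves the rate in \cite{Thomas} when $h=0$.
Downes and Borovkov \cite{DB} obtained existence and pointwise bounds for FPT
densities of diffusions to Lipschitz boundaries. Lee \cite{Lee} proved existence
for Brownian motion and boundaries with H\"older exponent greater than $1/2$.
After the change of variables (\ref{eq:doob}) this covers $h\in L^p$ with $p>2$.
For $h\in L^2$, existence and positivity almost everywhere follow from
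Girsanov's theorem.

At H\"older exponent $1/2$ the question belongs to the theory of caloric
measure. Kaufman and Wu \cite{KW} showed that the law can be singular. Lewis and
Murray \cite{LM} proved the $A_\infty$ property when the boundary has half a
derivative in BMO, and Bortz, Hofmann, Martell and Nystr\"om \cite{BHMN} proved
the converse. Bortz, Egert, Ferris and Saari \cite{BEFS} gave a qualitative
criterion for the same class of H\"older graphs. An absolutely continuous
boundary need not be H\"older continuous of any order, and it can behave quite
differently. The $A_\infty$ property bounds $\Pr(\tau\in E)$ below by a power of
$|E|$, whereas (\ref{eq:early}) shows that no such bound holds here.

Positivity at almost every time can also be obtained by comparison with a
straight line at points where the boundary is differentiable, in the spirit of
the construction in \cite{Thomas}. That argument does not exclude a singular
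part, and it does not give the optimal bound. Lipschitz and differentiable
dependence of the crossing probability $\Pr(\tau\le t)$ on a regular boundary was
studied in \cite{BN,DB,LB}. Theorem~\ref{thm:stab} controls all Borel sets of
times at once, around an arbitrary continuous threshold.

Integrability of the current cannot be weakened to finiteness of its charge if
we want a density. To see this, let $F\subset[0,1]$ be the Cantor set obtained by
repeatedly keeping the two outer fifths. The square roots of the lengths of its
gaps have a finite sum. Replace $h\,dt$ by $-dN$, where $N$ is continuous and
increases from $0$ to $1$ on the null set $1+\eps F$. At the start of a gap of
length $l$, the density of $X$ is at most $(2\pi v(1))^{-1/2}$. By
(\ref{eq:doob}), $\int_\theta^\infty\Pr_x(\tau_\theta\le l)\,dx=O(\sqrt l)$. So
the gaps together carry probability $O(\sqrt\eps)$. On the other hand,
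\[
\liminf_{\eps\to0}\Pr(1<\tau\le1+\eps)\ge\Pr(\tau>1,\ X(1)<\theta+1)>0.
\]
For small $\eps$ the FPT law therefore charges $1+\eps F$.

\subsection{Application to neural synchronization}

Let $h$ have period $T$, and reset the process to $x_0$ after each spike. The
spike times modulo $T$ form a Markov chain. Tateno \textit{et al.}
\cite{Tateno} conjectured that the transition operator $\mathbf K$ of such a
chain has a unique invariant density that attracts all others. Thomas
\cite{Thomas} proposed to prove this for the LIF model by verifying the
criterion $\int\inf_sK(\phi,s)\,d\phi>0$ of \cite[Corollary 5.7.1]{LaM}.
Taillefumier and Magnasco \cite{TM} studied ergodicity of the phase chain for
H\"older barriers, where there may be no density. Rieutord and Salort \cite{RiS}
proved exponential stability of the voltage distribution for bounded inputs.
With Corollary~\ref{cor:density}, the usual Doeblin argument gives the
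conjectured statement for every integrable periodic current.

\begin{cor}
Let $h$ be locally integrable and $T$-periodic. Then $\mathbf K$ has a kernel
$K(\phi,s)$ such that $\inf_sK(\phi,s)>0$ for almost every $\phi$. It has a
unique invariant density $f_*$, which is positive almost everywhere. For some
$0<\eps<1$ and every probability density $f$,
\[
\|\mathbf K^nf-f_*\|_{L^1}\le2(1-\eps)^n.
\]
\end{cor}
\begin{proof}
The passage times are finite almost surely because $H$ is bounded, and they have
densities by Corollary~\ref{cor:density}. Put $L=2\int_0^T|h|\,dt$. Choose
$0<\eta<T/2$ so that $|h|$ has integral less than $(x_0-\theta)/2$ over every
interval of length $\eta$.

After a reset at time $s\in[0,T)$, let $U$ be the unforced process started from
$x_0$ at that time with the same noise. Then $|X-U|\le L$ on $[s,2T]$. There is
no spike in $(s,2T]$ if $U>(x_0+\theta)/2$ on $[s,s+\eta]$ and $U>\theta+L$ on
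$[s+\eta,2T]$. The transition densities of $U$ killed at a constant level are
positive and jointly continuous. So on this event $U(2T)$ has density at least
some $\eps\in(0,1)$ on $[\theta+L+1,\theta+3L+2]$, uniformly in $s$. The
surviving density of $X(2T)$ is then at least $\eps$ on
$A=[\theta+2L+1,\theta+2L+2]$.

Let $k$ be the density of the next firing phase when $X(2T)$ is uniform on $A$.
It is positive almost everywhere by Corollary~\ref{cor:density}. By the Markov
property we may choose the kernel so that $K(\phi,s)\ge\eps k(\phi)$ for all
$s$. Thus $\mathbf K$ contracts $L^1$ distances between probability densities by
the factor $1-\eps$. Its unique fixed point satisfies $f_*\ge\eps k$.
\end{proof}

\end{document}
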